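# Two-Way Learning in Thick Online Platforms: The Optimal Share of the Clairvoyant Reward Is 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows assortments of sellers to arriving customers. A match requires a customer's proposal and the seller's later acceptance. Both sides follow multinomial logit models with unknown parameters, and arrivals are arbitrary. We determine the share of the clairvoyant reward that can be guaranteed in a thick market, where matches per review cycle are numerous relative to the number of customer types times the assortment size. The answer is exactly $1-1/e$. A polynomial-time algorithm attains it for arbitrary preference weights, even if all sellers are distinct and each receives few proposals. No policy does better, even with known parameters. The amount of data the algorithm needs is optimal up to logarithmic factors. We also show that the polylogarithmic regret recently claimed for this problem is unattainable.

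**Keywords:** assortment optimization; two-sided platform; two-way learning; competitive ratio; online matching

## 1. Introduction

On a service marketplace, a customer's choice does not complete a transaction. Sellers collect requests, compare them, and may decline them all. The platform must therefore learn whom customers want to contact and whom sellers are willing to serve. It must also control congestion, because each request sent to a seller lowers the value of later ones.

Roy, Sunar and Swaminathan (2026) formalize this as the *Two-Way Learning* (TWL) problem. In each period, a customer sees at most $B$ of $N$ sellers and may propose to one. After each *epoch* of $K$ periods, every seller accepts at most one proposal. Both decisions follow multinomial logit (MNL) models that the platform does not know. The benchmark is a clairvoyant who knows the parameters and the arrivals.

Their question is how close a platform can come to this benchmark. They report polylogarithmic regret, but we show that a constant fraction of the clairvoyant reward must be lost. The task is then to find that fraction. For arbitrary MNL weights, the best published guarantee we are aware of is the $1/2$ of the greedy policy, which uses known parameters (Aouad and Saban 2023).

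### 1.1. Summary of Main Results and Contributions

Let $D$ be the number of customer types, $M$ the number of epochs, and $V^*$ the clairvoyant's expected number of matches.

First, our algorithm, TWL-Balance, earns at least
$$
\Big(1-\frac1e\Big)V^*-\widetilde O\big(\sqrt{DMV^*}+DBM\big)-\widetilde O\big(\sqrt{NDV^*}+ND\big)
$$
on every instance and arrival sequence (Theorem 1). The first error term is negligible when the market is thick, that is, $V^*/M\gg DB$. The second is the cost of learning, and is negligible when $V^*\gg ND$.

Second, $1-1/e$ cannot be improved, even in arbitrarily thick markets with known parameters (Theorem 2). Moreover, no constant share is attainable until $V^*$ is of order $ND$ (Theorem 3).

Third, Roy et al. assume that all weights are at most one. Under that assumption no policy can guarantee more than $2/3$, so their Theorem 1 does not hold. The optimal thick-market share in their setting lies between $0.632$ and $2/3$.

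Finally, we treat a second kind of thickness. If parameters are known and sellers come in classes of at least $R$ identical members, a deterministic policy is $(1-1/e-B/R)$-competitive. This holds for any number of customer types and general customer choice models (Theorem 4).

The main idea is to balance the *distribution* of a seller's load. We prove that when the acceptance probability has a log-convex derivative, the most valuable place to add a proposal is always a load in the support of that distribution. This removes the need for small weights.

### 1.2. Related Literature

The closest work is Aouad and Saban (2023), who introduce online two-sided assortment with known preferences. They show that greedy is $1/2$-competitive, and that for general seller choice models this is optimal even in asymptotic regimes. For logit sellers with small weights, their balancing algorithms exceed $1-1/e$. Udwani (2024) obtains $1/2$ non-adaptively in a more general model, and $1-1/e$ in special cases. With $B=1$ and sellers who always accept, an epoch is an instance of online matching with stochastic rewards (Mehta and Panigrahi 2012). For that case Udwani (2026) obtains $0.591$ without any thickness assumption.

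The factor $1-1/e$ is known for large inventories (Golrezaei et al. 2014) and for divisible items with concave returns (Devanur and Jain 2012, Patton 2025). Neither result applies here, since one proposal can nearly saturate a seller.

We borrow several tools.

- Exponential discounting comes from Kalyanasundaram and Pruhs (2000) and Mehta et al. (2007). Applying it separately at each level of an agent's value follows Devanur et al. (2013), Fahrbach et al. (2022) and Huang et al. (2020).
- Identity (1) below underlies the distorted MNL model of El Housni and Hennebelle (2026), who trace the distortion to Goyal et al. (2023).
- Estimating weights against the outside option follows Agrawal et al. (2019).
- Our hard instances adapt the triangular construction of Karp et al. (1990) and its concave version in Devanur and Jain (2012).

### 1.3. Organization

Section 2 states the model and §3 the algorithm. Sections 4 and 5 give the guarantee and the impossibility results, with proof outlines. Section 6 contains extensions and §7 concludes. Full proofs are in the Electronic Companion.

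## 2. Problem Formulation

There are $T=MK$ periods. The customer types $c_1,\dots,c_T$ belong to a known set $\mathcal C$ of size $D$. They are fixed in advance, arbitrary, and revealed one at a time. When shown a set $S$ of at most $B$ sellers, a type-$z$ customer proposes to $i\in S$ or leaves with respective probabilities
$$
p_{z,i}(S)=\frac{v_{z,i}}{1+\sum_{j\in S}v_{z,j}},\qquad p_{z,0}(S)=\frac1{1+\sum_{j\in S}v_{z,j}}.
$$

Suppose seller $i$ ends an epoch with $n_{z,i}$ proposals of type $z$. Her *load* is $x_i=\sum_z n_{z,i}u_{i,z}$. She accepts a type-$z$ proposal with probability $n_{z,i}u_{i,z}/(1+x_i)$, so she is matched with probability
$$
f(x_i),\qquad f(x)=\frac{x}{1+x}.
$$
Each match earns one unit, and all proposals then expire. The platform observes every decision. The unknown parameters $v_{z,i}$ and $u_{i,z}$ are arbitrary nonnegative numbers.

### 2.1. Clairvoyant Policy

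The clairvoyant knows the parameters and arrivals, and adapts optimally to choices as they occur. Let $V_m^*\le K$ be her expected reward in epoch $m$, and let $V^*=\sum_mV_m^*$.

We use one constraint on her behavior. For $i\in S$ define
$$
\lambda_{z,i}=\frac{Bv_{z,i}}{1+Bv_{z,i}},\qquad \chi_{z,i}(S)=p_{z,i}(S)+\frac{p_{z,0}(S)}B .
$$
Direct substitution gives
$$
p_{z,i}(S)=\lambda_{z,i}\,\chi_{z,i}(S),\qquad \sum_{i\in S}\chi_{z,i}(S)\le1,\ \text{ with equality if }|S|=B. \tag{1}
$$
Thus a proposal to $i$ uses up $1/\lambda_{z,i}$ type-$z$ customers on average, whichever sellers fill the other slots.

### 2.2. Performance Evaluation

An *admissible* policy $\pi$ chooses $S_t$ from past observations, $c_t$, and its own randomness. Its expected total reward is $V^\pi\le V^*$, and its regret is $V^*-V^\pi$. We seek the largest share $V^\pi/V^*$ that can be guaranteed. Throughout,
$$
\ell=\ln(3K),\qquad L=\ln(6NDT^2),\qquad r=6\sqrt L .
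$$

## 3. The TWL-Balance Algorithm

The algorithm plans on virtual replicas of each seller. It then tries to give the real seller the proposals planned for one random replica.

The plan uses the following index. For a population of $R$ loads $x_1,\dots,x_R$, set
$$
\psi(j)=1-(1+1/R)^{j-R}\quad(0\le j\le R),\qquad \Gamma_R=\psi(0),
$$
$$
G(y)=\#\{j:x_j>y\},\qquad H(x,u)=\int_x^{x+u}f'(y)\,\psi(G(y))\,dy. \tag{2}
$$
The index $H(x,u)$ is the gain from adding weight $u$ at load $x$, with each level $y$ discounted according to how many loads already exceed it.

**Step I: Form optimistic estimates at the start of each epoch.** Each pair $(z,i)$ has a cumulative *charge* $\omega_{z,i}$. It increases by $1$ when a type-$z$ customer proposes to $i$, and by $1/B$ when a type-$z$ customer is shown $i$ and leaves. Let $P_{z,i}$ count past proposals from $z$ to $i$, and let $\omega^+_{z,i}=\max\{1,\omega_{z,i}\}$. Set
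$$
\hat\lambda_{z,i}=\min\Big\{1,\ \frac1K+\frac{(\sqrt{P_{z,i}}+r)^2}{\omega^+_{z,i}}\Big\}.
$$

Call an epoch *informative* for $(z,i)$ if $n_{z,i}\ge1$ and seller $i$ accepts either type $z$ or nobody. Let $A_{i,z}$ count her past acceptances of type $z$. Let $\Lambda_{i,z}(w)$ be the sum of $f(n_{z,i}w)$ over past informative epochs. Set
$$
\tilde u_{i,z}=\max\big\{w\in[0,K]:\Lambda_{i,z}(w)\le(\sqrt{A_{i,z}}+r)^2\big\},
$$
and let $\hat u_{i,z}$ be $\tilde u_{i,z}$ rounded up to a multiple of $1/K$. The values $\hat\lambda$, $\hat u$ and $\omega^+$ stay fixed during the epoch.

**Step II: Extend the plan.** At the start of the epoch, give each seller $R=K$ replicas with loads $x_{ij}=0$. Mark one replica of each seller, uniformly and independently. Let $G_i,H_i$ be (2) for the replicas of seller $i$.

When the $s$-th type-$z$ customer of the epoch arrives, repeat the following *move* while the total cost of the epoch's type-$z$ moves is below $sK$:

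1. Choose $(i,j)$ maximizing $\hat\lambda_{z,i}H_i(x_{ij},\hat u_{i,z})$, breaking ties by a fixed order.
2. Give the move *cost* $1/\hat\lambda_{z,i}$, *value* $\delta=f(x_{ij}+\hat u_{i,z})-f(x_{ij})$, and *density* $\delta\hat\lambda_{z,i}$.
3. Increase $x_{ij}$ by $\hat u_{i,z}$.
4. If replica $j$ is marked, open a type-$z$ *ticket* for seller $i$ with this cost, value and density.

**Step III: Offer an assortment.** Rank the sellers holding open type-$z$ tickets by the density of their best such ticket. Offer the top $B$, or all of them if there are fewer. If the customer proposes to $i$, *redeem* that seller's best type-$z$ ticket.

Once the charge that $(z,i)$ has gained in the current epoch reaches $\omega^+_{z,i}$, *suspend* the pair. This cancels its open tickets, and cancels on issue any further tickets it receives in this epoch.

Each period involves at most $K$ moves and $O(NK^3)$ arithmetic operations. The estimates $\hat u$ are found by binary search.

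## 4. Performance Guarantee of the TWL-Balance Algorithm

**Theorem 1.** There is an absolute constant $c$ such that, for all parameters and every arrival sequence, TWL-Balance satisfies
$$
V^\pi\ \ge\ \Big(1-\frac1e\Big)V^*-c\,\ell^2\big(\sqrt{DMV^*}+DBM\big)-c\,L^3\big(\sqrt{NDV^*}+ND\big).
$$

Applying $2\sqrt{ab}\le\eta a+b/\eta$ to the square roots gives a valid polylogarithmic bound on the cost of learning.

**Corollary 1.** There is an absolute constant $c'$ such that, for $\varepsilon\in(0,1)$, if $V^*/M\ge c'DB\ell^4/\varepsilon^2$ then
$$
V^\pi\ge(1-1/e-\varepsilon)V^*-c'NDL^6/\varepsilon .
$$

### 4.1. Proof Outline for Theorem 1

The clairvoyant may add a proposal at a load that no replica occupies. The first lemma shows that this gives her no advantage under the index. It applies to MNL sellers because $f'(x)=(1+x)^{-2}$ is log-convex.

**Lemma 1 (Anchoring).** Let $f$ be continuous and concave on $[0,\infty)$, with $f'$ positive and log-convex on $(0,\infty)$. Let $X\subset[0,\infty)$ be finite and nonempty. Let $w\ge0$ be a nondecreasing, right-continuous step function that vanishes on $[0,\min X)$ and jumps only at points of $X$. Then for every $u\ge0$, the function $x\mapsto\int_x^{x+u}f'w$ attains its maximum over $[0,\infty)$ at a point of $X$.

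Let $W_m=\frac1K\sum_{i,j}f(x_{ij})$ be the value of the plan at the end of epoch $m$. Lemma 1 yields the factor $1-1/e$ for the plan.

**Lemma 2 (Planning).** If $\hat\lambda_{z,i}\ge\lambda_{z,i}$ and $\hat u_{i,z}\ge\min\{u_{i,z},K\}$ for all pairs in epoch $m$, then $W_m\ge(1-1/e)V_m^*-2$.

Next we show that the real market follows the plan. By (1), the tickets of each type form a priority queue. Work arrives at rate one, and is served at rate one up to estimation error.

Let $\mathcal W=\mathbb E\sum_mW_m$. Let $\mathcal Z$ be the expected total value of redeemed tickets, and $\mathcal N$ the expected number of suspensions. For $i\in S_t$, let $\delta_{t,i}$ be the value of the ticket that a proposal to $i$ would redeem. Define
$$
\mathcal E=\mathbb E\sum_t\sum_{i\in S_t}\chi_{c_t,i}(S_t)\,\delta_{t,i}\,(\hat\lambda_{c_t,i}-\lambda_{c_t,i})^+ .
$$

**Lemma 3 (Implementation).** $0\le\mathcal W-\mathcal Z\le 8\ell^2\big(\sqrt{DM\mathcal W}+DBM\big)+\mathcal E+\mathcal N$.

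The last two lemmas bound the cost of learning each side.

**Lemma 4 (Customers).** $\mathcal N\le2NDL$ and $\mathcal E\le 2M+34L\sqrt{ND\mathcal W}+288L^2ND$.

**Lemma 5 (Sellers).** $\mathcal Z-V^\pi\le 2M+O\big(L^3(\sqrt{NDV^*}+ND)\big)$.

## 5. Limits on the Performance of Any Admissible Policy

**Theorem 2.** Fix $B\ge1$ and $\varepsilon>0$. There are constants $D$ and $c_0>0$, and instances with $D$ types, all $v_{z,i}=1/B$, and arbitrarily large $K$, with the following property. For every $M$ and every admissible policy, even one that is told the parameters, some arrival sequence has $V^*\ge c_0T$ and
$$
V^\pi\le(1-1/e+\varepsilon)V^* .
$$
If all $u_{i,z}$ are required to be at most one, the same statement holds with $V^\pi\le\frac23V^*$.

These instances satisfy the hypothesis of Corollary 1 for large $K$. Hence $1-1/e$ is the optimal share in thick markets.

The second statement gives linear regret under Assumption 1 of Roy et al. (2026), contrary to their Theorem 1. Their proof uses the fifth supplementary lemma of their companion to conclude that every pair is displayed only $O(\log Nt)$ times with high probability. This is impossible when some seller is displayed in every period.

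The data requirement of Theorem 1 is also necessary.

**Theorem 3.** Fix $B$, $D$ and $M$. For every sufficiently large multiple $N$ of $D$ and every admissible policy, there is an instance with $K=2N$ and all weights at most one such that
$$
0.45MN\le V^*\le MN\qquad\text{and}\qquad V^\pi\le 7\sqrt{M/D}\;V^* .
$$

In these instances $M/D$ has the same order as $V^*/(ND)$. A constant share therefore requires $V^*=\Omega(ND)$, however thick the market is.

### 5.1. Proof Outline for Theorems 2 and 3

For Theorem 2, sellers are split into groups, which become incompatible with arriving customers one at a time in random order. The clairvoyant always serves the group that is about to drop out. An admissible policy cannot identify this group, so on average it spreads proposals evenly over the remaining ones.

For Theorem 3, each seller accepts one hidden type, and there are too few proposals to discover most of these types.

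## 6. Extensions

### 6.1. Seller Classes and General Choice Models

Consider one epoch with the following changes.

- Sellers form classes of at least $R\ge B$ members.
- A member of class $a$ with load $x$ yields expected reward $f_a(x)$, where $f_a(0)=0$ and $f_a$ satisfies the hypotheses of Lemma 1.
- Customer $t$ reveals on arrival a weight $u_{t,a}$ for each class and choice probabilities $p_{t,i}(S)$. These probabilities are arbitrary, except that they are invariant under permutations within classes.

Besides MNL, this covers nested logit sellers with all proposals in one nest, $f(x)=x^\gamma/(1+x^\gamma)$ for $0<\gamma\le1$. It also covers independent acceptances, $f(x)=1-e^{-x}$.

Here the real sellers serve as replicas. Let $H_a$ be index (2) for the loads in class $a$, using $f_a$ and the size of that class. Let $a(i)$ be the class of seller $i$. The policy offers an assortment maximizing
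$$
\sum_{i\in S}p_{t,i}(S)\,H_{a(i)}(x_i,u_{t,a(i)}).
$$

**Theorem 4.** This deterministic policy earns at least $(1-1/e-B/R)V^*$ on every arrival sequence.

The instances of Theorem 2 have arbitrarily large classes, so the constant is again optimal.

### 6.2. Large Assortments

The dependence on $B$ can be removed when positive customer weights are bounded below. This includes unconstrained assortments.

**Theorem 5.** Suppose every nonzero $v_{z,i}$ is at least $v_0$. Run TWL-Balance with any $b\le B$ in place of $B$. Then Theorem 1 holds against the clairvoyant with capacity $B$, with $b$ replacing $B$ in the error term and with leading factor $(1-1/e)\,bv_0/(1+bv_0)$.

## 7. Conclusions

In a thick market with MNL preferences, not knowing the arrivals costs a fraction $1/e$ of the clairvoyant reward in the worst case. Not knowing either side's preferences adds a vanishing fraction once the clairvoyant's matches far outnumber the seller–type pairs.

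We have not determined the exact constant when weights are at most one; it lies in $[1-1/e,\,2/3]$. We also do not show that the square-root terms of Theorem 1 are tight, and our guarantee is uninformative in thin markets.

# Electronic Companion

## EC.1. Supplementary Lemmas

**Lemma EC.1.** For a population of $R$ loads, let $\Phi=\int_0^\infty f'(y)\sum_{j<G(y)}\psi(j)\,dy$. Raising one load from $x$ to $x+u$ increases $\Phi$ by $H(x,u)$ and weakly decreases the function $H$. Moreover,
$$
\sum_jf(x_j)=\Phi+R\int_0^\infty f'(y)\big[\Gamma_R-\psi(G(y))\big]dy. \tag{3}
$$
The integrand in (3) is nonnegative, and $\Gamma_R\ge1-1/e-1/R$.

*Proof.* Raising the load increases $G$ by one on $[x,x+u)$, and $\psi$ is decreasing. This gives the first claim and the nonnegativity. Identity (3) follows from $\sum_jf(x_j)=\int f'G$ and the geometric sum $\sum_{j<g}(1-\psi(j))=R(\Gamma_R-\psi(g))$. The bound on $\Gamma_R$ follows from $(1+1/R)^{R+1}\ge e$. ∎

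For $Y\in[0,1]$ with mean $\mu$ and $|\eta|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$
\mathbb E e^{\eta(Y-\mu)}\le e^{\eta^2\mu}. \tag{4}
$$

**Lemma EC.2.** Let $Y_t$, $t\le T$, be partial sums of adapted $[0,1]$-valued variables. Let $\mu_t$ be the partial sums of their conditional means. With probability at least $1-2Te^{-L}$, we have $|\sqrt{Y_t}-\sqrt{\mu_t}|\le3\sqrt L$ for all $t$.

*Proof.* By (4), $\exp(\pm\eta(Y_t-\mu_t)-\eta^2\mu_t)$ are supermartingales. Apply the maximal inequality with $\eta=j^{-1/2}$ for $j=1,\dots,T$. With the stated probability, $|Y_t-\mu_t|\le\eta\mu_t+L/\eta$ for all these $\eta$ and all $t$.

Choosing $j=\max\{1,\lceil\mu_t/L\rceil\}$ gives $|Y_t-\mu_t|\le2\sqrt{L\mu_t}+L$. Hence $\sqrt{Y_t}\le\sqrt{\mu_t}+\sqrt L$. The other direction is trivial if $\mu_t\le L$. Otherwise $\sqrt{\mu_t}-\sqrt{Y_t}\le|Y_t-\mu_t|/\sqrt{\mu_t}\le3\sqrt L$. ∎

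**Lemma EC.3.** There is an event $\mathcal G$ of probability at least $1-1/T$ on which, at the start of every epoch and for every pair (subscripts omitted),
$$
0\le\hat\lambda-\lambda\le\frac1K+4r\sqrt{\frac\lambda{\omega^+}}+\frac{4r^2}{\omega^+}, \tag{5}
$$
$$
\tilde u\ge\min\{u,K\},\qquad \Lambda(\tilde u)-\Lambda(u)\le4r\sqrt A+4r^2. \tag{6}
$$

*Proof.* The conditional mean charge of a displayed pair is $\chi$. By (1), the increments of $P$ and $\lambda\omega$ have the same conditional means. Two applications of Lemma EC.2 give $|\sqrt P-\sqrt{\lambda\omega}|\le r$. Therefore
$$
\lambda\omega\le(\sqrt P+r)^2\le(\sqrt{\lambda\omega^+}+2r)^2 .
$$
This proves (5), since $\hat\lambda=1$ when $\omega\le1$.

Given an epoch's proposals and the fact that it is informative, the seller accepts type $z$ with probability $f(n_{z,i}u)$. Apply Lemma EC.2 in the filtration that reveals whether an epoch is informative before it reveals the seller's choice. This gives $|\sqrt A-\sqrt{\Lambda(u)}|\le r$.

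It follows that $\min\{u,K\}$ is feasible in the definition of $\tilde u$. Also $\Lambda(\tilde u)-\Lambda(u)\le(\sqrt A+r)^2-((\sqrt A-r)^+)^2$, which proves (6). The total failure probability is at most $6NDTe^{-L}=1/T$. ∎

## EC.2. Proofs for the Performance Guarantee

### Proof of Lemma 1

Write $h(x)=\int_x^{x+u}f'w$. On $[0,\min X]$ we have $h(x)=\int_0^{x+u}f'w$, which is nondecreasing. On $[\max X,\infty)$ the function $w$ is constant, so $h$ is nonincreasing by concavity.

Let $a<b$ be consecutive points of $X$. The function $h$ is absolutely continuous, and for almost every $x\in(a,b)$,
$$
h'(x)=f'(x)\Big[\frac{f'(x+u)}{f'(x)}\,w(x+u)-w(a)\Big].
$$
The ratio is nondecreasing in $x$ by log-convexity. The factor $w(x+u)$ is nonnegative and nondecreasing. So the bracket is nondecreasing, and $h'$ can change sign only from negative to positive. Hence $h\le\max\{h(a),h(b)\}$ on $[a,b]$. ∎

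### Proof of Lemma 2

Let $G_i,H_i,\Phi_i$ refer to the end of the epoch, and let $K_z$ be the number of type-$z$ arrivals in it. Put
$$
\beta_z=\max_i\ \sup_{x\ge0}\ \hat\lambda_{z,i}H_i(x,\hat u_{i,z}).
$$

Since $\psi(K)=0$, Lemma 1 applies at all times with $w=\psi\circ G_i$ and $X$ the set of replica loads. Each move therefore maximizes the scaled index over all sellers and *all* $x\ge0$. Indices only decrease, so each type-$z$ move raises $\sum_i\Phi_i$ by at least $\beta_z$ times its cost. The type-$z$ moves cost at least $KK_z$ in total. By (3),
$$
W_m\ge\sum_z\beta_zK_z+\sum_i\int_0^\infty f'\,[\Gamma_K-\psi(G_i)]. \tag{7}
$$

Run the clairvoyant independently. Let $o_{z,i}$ be the number of type-$z$ proposals she obtains for seller $i$. By (1) and $\hat\lambda\ge\lambda$,
$$
\mathbb E\sum_io_{z,i}/\hat\lambda_{z,i}\le K_z. \tag{8}
$$
Let $y_i=\sum_zo_{z,i}\hat u_{i,z}$. Cut $[0,y_i]$ into consecutive intervals, one of length $\hat u_{i,z}$ for each proposal. The definition of $\beta_z$ gives
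$$
\int_0^{y_i}f'\,\psi(G_i)\le\sum_zo_{z,i}\,\beta_z/\hat\lambda_{z,i}. \tag{9}
$$
Substitute (8) and (9) into (7), and restrict the integral in (7) to $[0,y_i]$. This gives $W_m\ge\Gamma_K\,\mathbb E\sum_if(y_i)$.

If one of the proposals to $i$ has true weight above $K$, then $f(y_i)\ge K/(K+1)$. Otherwise $y_i$ is at least her true load. Hence
$$
W_m\ge\Gamma_K\tfrac K{K+1}V_m^*\ge(1-1/e-2/K)V_m^* ,
$$
and $V_m^*\le K$ finishes the proof. ∎

### Proof of Lemma 3

Condition on the history before epoch $m$. The plan is then deterministic, because it depends on neither the marks nor the customers' choices. We use three facts.

- The tickets issued to different sellers are independent.
- The values of one seller's tickets sum to at most one.
- If $W^z$ is the expected value of all type-$z$ tickets issued, then $\sum_zW^z=W_m$.

The third fact gives $\mathcal Z\le\mathcal W$. Every ticket is redeemed, cancelled or left open, and each suspension cancels value at most one. It remains to bound the value left open.

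**Reduction to a queue.** Fix $z$ and number its arrivals $s=1,\dots,n$. For $\theta\in(0,1]$, call a type-$z$ ticket *high* if its density exceeds $\theta$. Let $Q(\theta)$ be the total cost of high tickets left open. Value is cost times density, and densities are at most one. So the type-$z$ value left open is $\int_0^1Q(\theta)\,d\theta$.

Let $a(s)$ and $d(s)$ be the total cost of high tickets issued and redeemed, respectively, through arrival $s$. Every move costs at most $K$, so the cost of type-$z$ moves through arrival $s$ lies in $[sK,(s+1)K]$. Each move becomes a ticket with probability $1/K$. Therefore $\bar a(s)=\mathbb Ea(s)$ satisfies
$$
\bar a(n)-\bar a(s)\le n-s+1\qquad(0\le s\le n). \tag{10}
$$

Let $S_s^\theta$ be the set of sellers displayed at arrival $s$ who hold an open high ticket. By (1), the conditional mean of $d(s)-d(s-1)$ is
$$
\sum_{i\in S_s^\theta}\chi_{z,i}\frac{\lambda_{z,i}}{\hat\lambda_{z,i}}\ \ge\ \sum_{i\in S_s^\theta}\chi_{z,i}-\epsilon_s(\theta),\qquad \epsilon_s(\theta)=\sum_{i\in S_s^\theta}\chi_{z,i}\Big(1-\frac{\lambda_{z,i}}{\hat\lambda_{z,i}}\Big)^+ .
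$$
Let $X_s$ be the martingale obtained by subtracting these conditional means from $d(s)$.

Let $\sigma$ be the last arrival at whose display fewer than $B$ sellers hold an open high ticket, or $0$ if there is none. Just after arrival $\sigma$, the open high tickets cost at most $(B-1)/\theta$. At every later arrival $|S_s^\theta|=B$, so $\sum_{i\in S_s^\theta}\chi_{z,i}=1$. Cancellations only shorten the queue. Using (10), on every sample path,
$$
\begin{aligned}
Q(\theta)&\le\frac{B-1}\theta+[a(n)-a(\sigma)]-[d(n)-d(\sigma)]\\
&\le\frac B\theta+2\max_s|a(s)-\bar a(s)|+2\max_s|X_s|+\sum_s\epsilon_s(\theta).
\end{aligned}\tag{11}
$$

**Fluctuations.** The variable $\theta a(s)$ is a sum over sellers of independent $[0,1]$-valued variables, with total mean at most $W^z$. Apply (4) and Jensen's inequality to the $2n$ signed deviations. For $\eta\in(0,1]$ this gives
$$
\theta\,\mathbb E\max_s|a(s)-\bar a(s)|\le\ell/\eta+\eta W^z.
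$$
With $\eta=\sqrt{\ell/(\ell+W^z)}$, the right side is at most $2\ell+2\sqrt{\ell W^z}$.

A high ticket of value $\delta\le1$ has squared cost at most $\delta/\theta^2$. Each arrival redeems at most one ticket, so $\mathbb EX_n^2\le W^z/\theta^2$. Doob's inequality gives $\theta\,\mathbb E\max_s|X_s|\le2\sqrt{W^z}$. Substituting in (11),
$$
\mathbb EQ(\theta)\le\frac{B+4\ell+8\sqrt{\ell W^z}}\theta+\mathbb E\sum_s\epsilon_s(\theta).
$$

**Integration.** Use this bound for $\theta\ge1/K$. For $\theta<1/K$, use $\mathbb EQ(\theta)\le\bar a(n)\le2K$. Also,
$$
\int_0^1\epsilon_s(\theta)\,d\theta=\sum_{i\in S_s}\chi_{z,i}\,\delta_{s,i}\,(\hat\lambda_{z,i}-\lambda_{z,i})^+ ,
$$
which is the corresponding term of $\mathcal E$. Apart from these terms, the expected type-$z$ value left open is at most
$$
2+\ell\big(B+4\ell+8\sqrt{\ell W^z}\big)\le8\ell^2\big(B+\sqrt{W^z}\big).
$$
Sum over types and epochs, and apply the Cauchy–Schwarz and Jensen inequalities. ∎

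### Proof of Lemma 4

Fix a pair. Let $\omega_m$ be its charge at the start of epoch $m$, and $\Delta_m$ the charge it gains in that epoch. The suspension rule gives $\Delta_m\le2\omega_m^+$. Since $1+\omega_m\le2\omega_m^+$ and $y\le\log_2(1+y)$ on $[0,1]$,
$$
\sum_m\frac{\Delta_m}{\omega_m^+}\le2\sum_m\log_2\frac{1+\omega_m+\Delta_m}{1+\omega_m}\le2\log_2(1+T)\le2L .
$$
Each suspension contributes at least one to the left side, so $\mathcal N\le2NDL$. Taking expectations and summing over pairs also gives
$$
\mathcal I:=\mathbb E\sum_t\sum_{i\in S_t}\chi_{c_t,i}(S_t)/\omega^+_{c_t,i}\le2NDL .
$$

Now insert (5) into $\mathcal E$. The complement of $\mathcal G$ contributes at most $1$, and the term $1/K$ contributes at most $M$. By Cauchy–Schwarz,
$$
\mathcal E\le1+M+4r\Big(\mathcal I\cdot\mathbb E\sum_t\sum_{i\in S_t}\chi_{c_t,i}\lambda_{c_t,i}\delta_{t,i}^2\Big)^{1/2}+4r^2\mathcal I .
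$$
Since $\chi\lambda=p$ and $\delta\le1$, the inner expectation is at most $\mathcal Z\le\mathcal W$. Substituting $r=6\sqrt L$ gives the claim. ∎

### Proof of Lemma 5

The redeemed tickets of seller $i$ in an epoch are moves of one replica. List them in the order they were planned. Each starts at a load no smaller than the total weight of those before it. By concavity, their values sum to at most $f(\sum_zn_{z,i}\hat u_{i,z})$.

Replace $\hat u_{i,z}$ by $w_z=\max\{\tilde u_{i,z},u_{i,z}\}$. Since $f$ is 1-Lipschitz and $\hat u\le w+1/K$, this loses at most one per epoch over all sellers.

Drop the subscript $i$, write $x=\sum_zn_zu_z$, and define
$$
g_z(n,w)=f(nw)-f(nu_z)=\frac{n(w-u_z)}{(1+nu_z)(1+nw)} .
$$
Then
$$
f\Big(\sum_zn_zw_z\Big)-f(x)=\frac{\sum_zn_z(w_z-u_z)}{(1+x)(1+\sum_zn_zw_z)}\le\sum_{z:\,n_z\ge1}\frac{1+n_zu_z}{1+x}\,g_z(n_z,w_z).
$$
The factor $(1+n_zu_z)/(1+x)$ is the conditional probability that the epoch is informative for $z$. Therefore
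$$
\mathcal Z-V^\pi\le M+\mathbb E\sum_{i,z}\ \sum_{\text{informative epochs}}g_z(n_z,w_z). \tag{12}
$$
The sum has at most $T$ terms, each at most one. So the complement of $\mathcal G$ contributes at most one.

On $\mathcal G$, fix a pair and let $b=4r\sqrt{\bar A}+4r^2$, where $\bar A$ is its final number of acceptances. Group its informative epochs by $\lfloor\log_2n_z\rfloor$, which gives at most $L$ groups.

For $w\ge u_z$, the function $g_z(n,w)/n$ is nonincreasing in $n$, and $n\,g_z(n,w)$ is nondecreasing. Hence $g_z(\cdot,w)$ varies by at most a factor of two within a group. At the $j$-th epoch of a group, (6) then gives
$$
\tfrac{j-1}2\,g_z(n_z,w_z)\le\Lambda(w_z)-\Lambda(u_z)\le b .
$$
Summing the harmonic series, the pair contributes at most $L(1+2bL)$ to (12).

Finally, $\mathbb E\sum_{i,z}\bar A_{i,z}=V^\pi\le V^*$, so $\mathbb E\sum_{i,z}\sqrt{\bar A_{i,z}}\le\sqrt{NDV^*}$. The claim follows. ∎

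### Proof of Theorem 1

Lemmas 2 and EC.3, together with $V^*\le T$, give $\mathcal W\ge w_0:=(1-1/e)V^*-3M$. Lemmas 3–5 give $V^\pi\ge\mathcal W-a\sqrt{\mathcal W}-b$, where
$$
a=8\ell^2\sqrt{DM}+34L\sqrt{ND},\qquad b=O\big(\ell^2DBM+L^3(\sqrt{NDV^*}+ND)\big).
$$
It suffices to show that $V^\pi\ge w_0-a\sqrt{V^*}-b$. If $w_0\le a^2$, the right side is nonpositive because $w_0\le V^*$. Otherwise $w\mapsto w-a\sqrt w$ is increasing on $[w_0,\infty)$, so $V^\pi\ge w_0-a\sqrt{w_0}-b$. ∎

## EC.3. Proofs of the Impossibility Results

### Proof of Theorem 2

**The instance.** Fix $q>0$ and positive integers $J,\kappa_1,\dots,\kappa_J$. There are $J$ groups of $n$ sellers, and a type is a nonempty set of groups. Let $v_{z,i}=1/B$ for all pairs. Let $u_{i,z}=q$ if the group of $i$ belongs to $z$, and $u_{i,z}=0$ otherwise.

Each epoch uses an independent uniform ordering $g_1,\dots,g_J$ of the groups. Its phase $j$ consists of $2n\kappa_j$ customers of type $\{g_j,\dots,g_J\}$. Let $\phi$ be the piecewise-linear interpolation of $k\mapsto f(qk)$ at the nonnegative integers. It is concave and increasing.

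**The clairvoyant.** In phase $j$ she displays $B$ members of $g_j$ who have fewer than $\kappa_j$ proposals, for as long as $B$ such members exist. Each customer then proposes with probability $1/2$. The shortfall from $n\kappa_j$ proposals is at most
$$
B\kappa_j+\big(n\kappa_j-\mathrm{Bin}(2n\kappa_j,1/2)\big)^+ .
$$
Hence, for every ordering, $V_m^*\ge n\sum_j\phi(\kappa_j)-O(\sqrt n)$. In particular $V^*\ge c_0T$ for large $n$.

**An admissible policy.** Phase $l$ produces at most $n\kappa_l$ proposals in expectation. Given the history through phase $l$, each $g_j$ with $j\ge l$ is uniform over the $J-l+1$ remaining groups. Proposals to $g_j$ after phase $j$ have weight zero. By Jensen's inequality, the expected reward per epoch is at most
$$
n\sum_{j=1}^J\phi\Big(\sum_{l\le j}\frac{\kappa_l}{J-l+1}\Big).
$$
Some fixed arrival sequence therefore has $V^\pi$ at most $M$ times this quantity.

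**The limit.** Let $\kappa$ be a positive integer-valued step function on $[0,\infty)$ with finitely many pieces. Take $\kappa_j=\kappa\big(\ln\frac J{J-j+1}\big)$. Let $n\to\infty$ and then $J\to\infty$. By convergence of Riemann sums and bounded convergence, our upper bound on $V^\pi/V^*$ tends to
$$
\frac{\mathbb E\,\phi\big(\int_0^\xi\kappa\big)}{\mathbb E\,\phi(\kappa(\xi))},\qquad \xi\sim\mathrm{Exp}(1). \tag{13}
$$

For $\kappa\equiv1$, use $\phi(\xi)\le\min\{1,\xi\}$. Then (13) is at most $(1-1/e)(1+1/q)$. Taking $q$ large proves the first statement.

For the second statement take $q=1$. Let $\kappa=2h+1$ on consecutive intervals of length $1/(2h+1)$, for $h=0,\dots,7$. After these intervals, let $\kappa$ equal a large constant. Put $s_h=\exp\big(-\sum_{j<h}1/(2j+1)\big)$. To five decimals,
$$
(s_0,\dots,s_8)=(1,\ .36788,\ .26360,\ .21582,\ .18709,\ .16741,\ .15286,\ .14155,\ .13242).
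$$

On interval $h$, the integral $\int_0^\xi\kappa$ runs from $h$ to $h+1$, where $\phi$ has slope $1/((h+1)(h+2))$. Also $1-\phi(8)=1/9$. Integrating by parts, the numerator of (13) is at most
$$
\sum_{h=0}^7\frac{(2h+1)(s_h-s_{h+1})}{(h+1)(h+2)}+\frac{s_8}9<0.4272 .
$$
As the last value of $\kappa$ grows, the denominator tends to
$$
1-\sum_{h=0}^7\frac{s_h-s_{h+1}}{2h+2}>0.6417 .
$$
The ratio is below $2/3$. ∎

The zero weights are inessential. Replacing them by $\eta>0$ changes an epoch's expected reward by at most $K\eta$.

### Proof of Theorem 3

Let $v_{z,i}=1/B$ for all pairs. Give each seller an independent uniform hidden type $z_i$, and let $u_{i,z}=\mathbb 1[z=z_i]$. Each epoch has $2N/D$ customers of each type.

The clairvoyant shows each type $B$ sellers of that hidden type who have no proposal yet. As $N\to\infty$, the law of large numbers and the shortfall bound above give $V^*\ge0.45MN$ with probability tending to one over the hidden types.

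Fix a seller $i$ and let $h=\lceil\sqrt{MD}\rceil$. Couple the policy's run with the run in which $i$ rejects everyone. The two agree until type $z_i$ first proposes to $i$, and the second run is independent of $z_i$. So $z_i$ is among the first $h$ distinct types to propose to $i$ with probability at most $h/D$.

The expected total number of proposals is at most $MN$. Hence, in expectation, at most $MN/h$ sellers receive proposals from more than $h$ types. The expected number of sellers who ever receive a proposal from their hidden type is thus at most
$$
Nh/D+MN/h\le3N\sqrt{M/D}.
$$
Only these sellers can match, each at most $M$ times. For large $N$, some choice of hidden types therefore has $V^*\ge0.45MN$ and $V^\pi\le3.1MN\sqrt{M/D}\le7\sqrt{M/D}\,V^*$. ∎

## EC.4. Proofs for the Extensions

### Proof of Theorem 4

Let class $a$ have size $R_a$, discount function $\psi_a$ and count function $G_a$. Extend $\psi_a$ by zero beyond $R_a$. Just before customer $t$, set
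$$
\eta_{t,a}=\sup_{x\ge0}\int_x^{x+u_{t,a}}f_a'\,\psi_a(G_a+B-1).
$$

We claim that at least $B$ members of class $a$ have index at least $\eta_{t,a}$. Take any $B-1$ members and treat their loads as infinite. The resulting count function $G'$ satisfies $G_a\le G'\le G_a+B-1$. It equals $R_a$ below the smallest remaining load.

Lemma 1 therefore applies to $\psi_a\circ G'$ and the remaining loads. Some remaining member has index at least $\eta_{t,a}$ under $G'$, and hence also under $G_a$. The excluded members were arbitrary, so the claim follows.

Run the clairvoyant independently. A permutation within classes maps her assortment $S_t^*$ to one consisting of such members. The policy's conditional expected increase of $\sum_a\Phi_a$ is thus at least $\sum_{i\in S_t^*}p_{t,i}(S_t^*)\,\eta_{t,a(i)}$.

Let $y_i$ be the clairvoyant's final loads, and let $G_a$ now denote the policy's final counts. Counts only increase. Cutting $[0,y_i]$ into intervals as in (9) gives
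$$
\mathbb E\sum_a\Phi_a\ge\mathbb E\sum_i\int_0^{y_i}f'_{a(i)}\,\psi_{a(i)}(G_{a(i)}+B-1).
$$

Now use (3), assigning one of the $R_a$ copies of its integral to each member of class $a$. Consecutive values of $\psi_a$ differ by at most $1/R_a$, so
$$
\Gamma_{R_a}-\psi_a(g)+\psi_a(g+B-1)\ge\Gamma_{R_a}-\frac{B-1}{R_a}\ge1-\frac1e-\frac BR .
$$
Integrating over $[0,y_i]$ and summing over sellers proves the theorem. ∎

### Proof of Theorem 5

Define $\lambda$, $\chi$ and the charges using $b$. Lemmas 3–5 and EC.3 then hold with $b$ in place of $B$. The clairvoyant's capacity enters only through (8).

Let $\mu=bv_0/(1+bv_0)$. On $\mathcal G$, every pair that can produce a proposal has $\hat\lambda_{z,i}\ge\mu$. So $\mu\sum_io_{z,i}/\hat\lambda_{z,i}\le K_z$, whatever assortments the clairvoyant uses. With this in place of (8), the proof of Lemma 2 gives $W_m\ge\mu(1-1/e)V_m^*-2$. The proof of Theorem 1 then applies with $w_0=\mu(1-1/e)V^*-3M$. ∎
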